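\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{The Binary Linear Deterministic Interference Relay Channel: Capacity with Relay-Source Feedback and Undecidability with Three Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The binary linear deterministic interference relay channel with a full-duplex relay and out-of-band relay-source feedback is considered. The eight forward links are arbitrary binary matrices, and each source hears an arbitrary number of the top bits of the feedback signal. The capacity region is characterized by a linear program of bounded size and is achieved by linear codes. It follows that a feedback bit never adds more than two bits to the sum-capacity of such a network. It is then shown that no characterization of this kind exists for three relays. Even without feedback, it is undecidable whether a given integer rate pair lies in the capacity region of a binary linear deterministic network with two sources, two destinations, three relays, and arbitrary channel matrices.
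\end{abstract}

\begin{IEEEkeywords}
Interference Relay Channel with Feedback, Butterfly Network, Capacity, Net Feedback Gain, Undecidability.
\end{IEEEkeywords}

\section{Introduction}
The linear deterministic model \cite{ADT} removes the noise from a wireless network and keeps the interaction between its signals. In this model, the capacity is known for one message and any number of relays \cite{ADT}, and for two interfering messages and no relay \cite{EGC}. Both results hold for arbitrary channel matrices. The smallest network that combines the two settings is the interference relay channel (IRC) \cite{SE}.

Chaaban, Sezgin, and Tuninetti \cite{CST} studied the IRC with a feedback channel from the relay to the sources. They formulated a linear deterministic model with ten gains, and solved its symmetric case without direct links, the butterfly network (BFN). They found that one feedback bit can add two bits to the sum-capacity. This raises three questions. What is the capacity of the general model? Can a feedback bit be worth more than two bits? Can the answer be extended to several relays?

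Several related networks have been solved. Without feedback, Gherekhloo \emph{et al.} \cite{GCS} completed the sum-capacity of the symmetric linear deterministic IRC. Vahid \emph{et al.} \cite{VSA} treated rate-limited feedback without a relay, and Zahavi and Dabora \cite{ZD} treated fading IRCs with destination feedback under strong interference. On the negative side, two-unicast network coding is as hard as multiple-unicast network coding \cite{KATW}, and there are undecidability results for coded and Gaussian networks whose topology is part of the input \cite{Li,Unc}.

\subsection{Contributions}
We answer the three questions. First, we characterize the capacity region of the general linear deterministic model of \cite{CST}, with arbitrary binary matrices in place of its forward shift matrices (Thms.~\ref{thm:outer} and \ref{thm:inner}). Second, we show that two bits per feedback bit is the largest gain in this model (Cor.~\ref{cor:gain}). Third, we show that with three relays and arbitrary binary matrices, membership in the capacity region is undecidable (Thm.~\ref{thm:three}). This last result uses one fixed topology with seven nodes.

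The main ingredients are the following.
\begin{itemize}
\item \textbf{Nine types of relay signals}: A signal at the relay can be neutralized at a destination without feedback, neutralized with the help of feedback, or not neutralized. With two destinations, this gives nine types. The converse extracts the amount of each type from an arbitrary code.
\item \textbf{Generic causal designs}: We construct one strictly causal scheme with prescribed amounts of each type. A small perturbation then maximizes all relevant ranks at once, so no parameter regimes have to be distinguished.
\item \textbf{Forced linearity}: Two relays that must neutralize each other at both destinations can be forced to apply, approximately, a block diagonal linear map. A third relay then imposes polynomial equations on the blocks.
\end{itemize}

\subsection{Paper Organization}
Sect.~\ref{sec:model} defines the model and Sect.~\ref{sec:outer} states the upper bounds. The coding strategies are described in Sect.~\ref{sec:strat} and shown to meet the bounds in Sect.~\ref{sec:ach}. Sect.~\ref{sec:gain} treats the net feedback gain and Sect.~\ref{sec:three} treats three relays. Sect.~\ref{sec:sum} concludes the paper.

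\subsection{Notation}
We write $X^t=(X_1,\dots,X_t)$ and $(x)^+=\max\{0,x\}$. A binary space is a finite vector space over $\F_2$, and the summands of a direct sum are regarded as its subspaces. For a subspace $Q$, $Z/Q$ is the coset of $Z$, taken symbol by symbol if $Z$ is a sequence of vectors. As in \cite{ZY}, a \emph{copy of $U$ over $Z$} is a variable $\tilde U$ such that $(\tilde U,Z)$ has the law of $(U,Z)$ and, given $Z$, $\tilde U$ is independent of all variables defined before it.

\section{The linear deterministic IRC with relay-source feedback}
\label{sec:model}
\subsection{Channel model}
Node 0 is the relay, nodes 1 and 2 are the sources, and nodes 3 and 4 are the destinations. The messages $M_1,M_2$ are independent and uniform, and $M_j$ has rate $R_j$ and is wanted by node $j+2$. The relay sends $X_0=(X_r,X_f)$, where the feedback signal $X_f$ has $n_f=\max\{n_{01},n_{02}\}$ bits. The outputs are
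\begin{subequations}\label{model}
\begin{align}
Y_0&=\mathbf H_{10}X_1+\mathbf H_{20}X_2,\\
Y_j&=\text{the top $n_{0j}$ bits of }X_f, &&j=1,2,\\
Y_k&=\mathbf H_{1k}X_1+\mathbf H_{2k}X_2+\mathbf H_{0k}X_r, &&k=3,4,
\end{align}
\end{subequations}
for arbitrary binary matrices $\mathbf H_{jk}$. In channel use $t=1,\dots,N$, the input $X_{0,t}$ is a function of $Y_0^{t-1}$, and $X_{j,t}$ is a function of $(M_j,Y_j^{t-1})$. The capacity region is the closure of the set of rate pairs achievable with vanishing average error probability. Shift matrices give the general model of \cite{CST}.

\subsection{Types and cuts}
Let $\cX_v$ and $\cY_v$ be the input and output spaces of node $v$, and let $V=\cX_0\oplus\cX_1\oplus\cX_2$. We regard inputs and outputs as linear maps $x_v,y_v$ on $V$, and set
\[
z_v=(x_v,y_v):V\to E_v:=\cX_v\oplus\cY_v,\qquad v=0,1,2.
\]
We take $\cY_0$ to be the range of $y_0$, so that $z_0$ is onto. A vector in a direct sum of such spaces is \emph{silent} if all its input components are zero. For a subspace $Q$, let $\sigma(Q)$ be the dimension of the space of its silent vectors.

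The inputs that are neutralized at the destinations are described by
\begin{align*}
K_1&=\ker y_4,& K_0&=K_1\cap\ker z_2,& K_*&=K_0\cap\ker z_0,\\
K_1'&=\ker y_3,& K_0'&=K_1'\cap\ker z_1.
\end{align*}
Let $A_i=z_0K_i$ and $B_k=z_0K'_k$ for $i,k\le1$, and let $A_2=B_2=E_0$. A \emph{type} is a pair $\tau=ik\in\{0,1,2\}^2$. Put
\[
L_{ik}=A_i\cap B_k,\qquad K_{ik}=K_i\cap z_0^{-1}B_k\quad(i\le1),
\]
so that $z_0K_{ik}=L_{ik}$. Sums and statements involving $K_\tau$ refer only to the six types with $i\le1$.

\emph{Weights} are nine numbers $m_\tau\ge0$ with sum $\dim\cY_0$. We write
\[
\mu_1=\sum_i m_{i1},\quad \mu_2=\sum_k m_{1k},\quad d=\sum_{i\le1}\sum_k m_{ik},\quad m(Q)=\sum_{L_\tau\subseteq Q}m_\tau .
\]

For $j=1,2$, a \emph{$j$-cut} is a subspace $\cQ\subseteq E_0\oplus E_j\oplus\cY_3$ that contains $V_j:=(z_0,z_j,y_3)V$ and $y_3K_*$. Its intersections with the three summands are denoted by $Q_0,Q_j,Q_3$. Since $V_j\subseteq\cQ$, for every $x\in V$,
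\begin{equation}\label{two}
\text{any two of } z_0x\in Q_0,\ z_jx\in Q_j,\ y_3x\in Q_3\text{ imply the third.}
\end{equation}
The value of the cut is
\[
\Phi_j(\cQ)=\sigma(\cQ)-m(Q_0)-\mu_j+\sum_{\tau:\ y_3K_\tau\not\subseteq Q_3,\ z_jK_\tau\not\subseteq Q_j}m_\tau .
\]
The \emph{mirror image} of a definition or statement is obtained by exchanging nodes $1\leftrightarrow2$ and $3\leftrightarrow4$, and the weights $m_{ik}\leftrightarrow m_{ki}$.

\section{Upper Bounds for the linear deterministic IRC with feedback}
\label{sec:outer}
\begin{theorem}\label{thm:outer}
If $(R_1,R_2)$ is in the capacity region of \eqref{model}, then there are weights and non-negative splittings $R_j=R_{jp}+R_{jc}$ that satisfy the following inequalities and their mirror images:
\begin{subequations}\label{A}
\begin{align}
\mu_2\le n_{02},\qquad m_{10}&\le(n_{02}-n_{01})^+,\label{A1}\\
m_{00}+m_{01}+m_{10}+m_{11}&\le\sigma(A_0\cap B_0),\label{A2}\\
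d&\le\sigma(A_0),\label{A3}\\
d+m_{20}+m_{10}&\le\sigma(A_0+B_0)+(n_{02}-n_{01})^+,\label{A4}\\
d+m_{20}&\le\sigma(A_1+B_0),\label{A5}\\
\dim\cY_0-m_{22}&\le\sigma(A_1+B_1),\label{A6}
\end{align}
\end{subequations}
\begin{subequations}\label{R}
\begin{align}
R_{1p}&\le\dim Q+\textstyle\sum_{y_3K_\tau\not\subseteq Q}m_\tau&&\text{for all subspaces }y_3K_*\subseteq Q\subseteq\cY_3,\label{Ra}\\
R_1+R_{2c}&\le\dim y_3(z_0^{-1}Q)+\dim\cY_0-m(Q)&&\text{for all subspaces }Q\subseteq E_0,\label{Rb}\\
R_1&\le\Phi_2(\cQ)&&\text{for all 2-cuts }\cQ,\label{Rc}\\
R_{1p}+R_{2c}&\le\Phi_1(\cQ)&&\text{for all 1-cuts }\cQ.\label{Rd}
\end{align}
\end{subequations}
\end{theorem}
The proof is given in the Appendix.

The bounds can be read as follows. The weight $m_{ik}$ counts dimensions at the relay. Along them, a signal of source 1 can be neutralized at node 4 without source 2 if $i=0$, and with the help of source 2 if $i=1$. No neutralization is asked for if $i=2$. The index $k$ has the same meaning for the other user. Thus $\mu_j$ is the amount of feedback that source $j$ spends on neutralization. The bounds \eqref{A} express that a node must hear a signal before reacting to it. The bounds \eqref{R} are the four Han--Kobayashi conditions \cite{HK} at node 3, for private rates $R_{jp}$ and common rates $R_{jc}$.

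For example, in the BFN of \cite{CST} with cross, source-relay, and relay-destination gains $(6,3,1)$, we have $\sigma(A_0)=\sigma(B_0)=0$, so $m_{22}=3$. For $n_{01}=n_{02}=n_f$, the cuts $V_2$ and $V_2+E_0$ give $R_1\le\min\{3,1+n_f\}$, in agreement with \cite{CST}.

Only boundedly many inequalities are needed. A cut can be replaced by the sum of $V_j$, $y_3K_*$, and those of the 21 spaces $L_\tau$, $z_jK_\tau$, $y_3K_\tau$ that it contains. This keeps all inclusions and does not increase $\sigma$. The same reduction applies to \eqref{Ra} and \eqref{Rb}. Hence the region is a polygon, described by a linear program of bounded size whose data are found by Gaussian elimination.

\section{Achievable Strategies}
\label{sec:strat}
\begin{theorem}\label{thm:inner}
Every rate pair that satisfies the conditions of Thm.~\ref{thm:outer} is a limit of rates of linear zero-error codes. These conditions therefore describe the capacity region of \eqref{model}.
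\end{theorem}
We describe the building blocks here and combine them in Sect.~\ref{sec:ach}. The inequalities have integer data, so we may assume that all weights and rates are rational.

Channel uses are grouped into blocks of length $n$, where $n$ clears all denominators. Let $D$ be the delay by one block, and let $\F=\F_2((D))$ be the field of formal Laurent series. For a binary space $W$, write $W^{(n)}=W\otimes\F^n$. All our linear maps extend to these spaces.

We will twice use Rado's theorem \cite{Rado}: linearly independent vectors can be chosen from a list of subspaces, one from each, if every $\ell$ members of the list span at least $\ell$ dimensions.

\subsection{Linear relaying and cooperative neutralization}
A \emph{design} consists of the following data.
\begin{itemize}
\item For each type $ik$, there are $nm_{ik}$ \emph{columns} $\zeta\in L_{ik}^{(n)}$.
\item A column with $i\le1$ comes with a lift $\xi\in K_i^{(n)}$, and a column with $k\le1$ comes with a lift $\xi'\in K_k'^{(n)}$. Lifts satisfy $z_0\xi=\zeta$ and $z_0\xi'=\zeta$.
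\item For $j=1,2$, there are $n(n_{0j}-\mu_j)$ \emph{extra vectors} in $E_j^{(n)}$.
\end{itemize}
The designs form a vector space over $\F$. Let $P_0$ be the matrix of all columns. Let $P_2$ consist of the vectors $z_2\xi$ with $i=1$ and the extra vectors in $E_2^{(n)}$, and let $P_1$ be its mirror image. Split $P_v$ into its input part $P_v^x$ and its output part $P_v^y$, which is square. The design is \emph{causal} if, for $v=0,1,2$, the matrix $P_v^y$ is invertible and
\[
G_v=P_v^x(P_v^y)^{-1}\quad\text{has entries in }D\,\F_2[[D]].
\]

For a causal design, the relay sends $G_0y_0$ and source $j$ sends $u_j+G_jy_j$, where $u_j$ carries its message. These operations use earlier blocks only. The system $x_v-G_vy_v(x)=u_v$, $v=0,1,2$, has a unique solution for every right-hand side, because its matrix is the identity modulo $D$. The signals caused by $u_1$ alone form the space
\[
\cU_1=\{x\in V^{(n)}:\ z_0x\in\col P_0,\ z_2x\in\col P_2\}.
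\]
Let $\cP_1$ be the span of $K_*^{(n)}$ and the lifts $\xi$. By construction, $\cP_1\subseteq\cU_1$ and $y_4\cP_1=0$. Let $\cU_2$ and $\cP_2$ be the mirror images. The cooperative neutralization strategy of \cite{CST} corresponds to type $00$.

\subsection{Rate splitting}
\begin{lemma}\label{lem:HK}
Suppose that a causal design satisfies
\begin{align*}
nR_{1p}&\le\dim y_3\cP_1,& n(R_1+R_{2c})&\le\dim y_3(\cU_1+\cU_2),\\
nR_1&\le\dim y_3\cU_1,& n(R_{1p}+R_{2c})&\le\dim y_3(\cP_1+\cU_2),
\end{align*}
and the mirror images. Then $(R_1,R_2)$ is a limit of rates of linear zero-error codes.
\end{lemma}
\begin{proof}
Give user $j$ a set of $nR_{jp}$ directions in $\cP_j$ and $nR_{jc}$ directions in $\cU_j$. By Rado's theorem, we can make the images under $y_3$ of all directions of user 1, and of $\min\{nR_{2c},\dim y_3\cU_2\}$ common directions of user 2, linearly independent. The latter images then span all interference at node 3. This is a non-empty Zariski-open condition, and so is its mirror image. Since $\F$ is infinite, both can be met together.

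Scale the directions so that the corresponding $u_j$ contain no negative powers of $D$. Send a binary polynomial of degree less than $B$ along each direction. Each destination recovers its polynomials by applying a fixed matrix over $\F$ to its output. This matrix has poles of bounded order, so $B+O(1)$ blocks suffice. Let $B\to\infty$.
\end{proof}

\subsection{Generic choice of the columns}
We use the noncommutative rank theorem \cite{FR,IQS}. For a linear space $\cB$ of matrices over an infinite field, it gives an integer $\ell\ge1$ such that the largest rank in $\cB\otimes\mathrm{Mat}_{\ell\times\ell}$ is $\ell\min_S(\codim S+\dim\cB S)$. Here $S$ ranges over the subspaces of the domain. Every multiple of $\ell$ then has the same property.

\begin{lemma}\label{lem:rank}
Let $W_0\subseteq W$ be binary spaces. For finitely many indices $\tau$, let $\cB_\tau$ be a space of linear maps from a binary space $U_\tau$ to $W$, and let $w_\tau\ge0$ be rational. Choose $nw_\tau$ elements of $\cB_\tau^{(n)}$, each viewed as a map $U_\tau\otimes\F\to W^{(n)}$. For all multiples $n$ of some integer, the largest possible dimension of the sum of their ranges and $W_0^{(n)}$ is
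\[
n\min_{W_0\subseteq\cQ\subseteq W}\Big\{\dim\cQ+\sum_\tau w_\tau\codim S_\tau(\cQ)\Big\},\qquad S_\tau(\cQ)=\{u\in U_\tau:\cB_\tau u\subseteq\cQ\},
\]
where $\cQ$ ranges over binary subspaces.
\end{lemma}
\begin{proof}
Factor out $W_0$ and pass to the algebraic closure $\bar\F$, which does not change the largest rank. Fix $n_1$ clearing the denominators. The chosen maps, placed side by side, range over a linear space $\cB$. Replacing $n_1$ by $\ell n_1$ replaces $\cB$ by $\cB\otimes\mathrm{Mat}_{\ell\times\ell}$.

Since $\cB$ is stable under left multiplication by $I\otimes\mathrm{Mat}_{n_1\times n_1}$, each space $\cB S$ has the form $\cQ\otimes\bar\F^{n_1}$. The largest $S$ mapped into this space is $\bigoplus_\tau S_\tau(\cQ)^{n_1w_\tau}$. This proves the formula with $\cQ$ ranging over the subspaces of $W\otimes\bar\F$.

The expression in braces is submodular in $\cQ$, so it has a unique largest minimizer. This minimizer is stable under the automorphism $a\mapsto a^2$ of $\bar\F$. Its reduced echelon basis is therefore binary.
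\end{proof}

\section{Achievability of the Upper Bounds}
\label{sec:ach}
\subsection{A causal design}
\begin{lemma}\label{lem:causal}
If the weights satisfy \eqref{A} and its mirror image, then a causal design exists for every $n$ that clears their denominators.
\end{lemma}
We prove the lemma in the rest of this subsection. By symmetry, let $n_{01}\le n_{02}$, so that $m_{01}=0$. All counts below are divided by $n$.

\subsubsection{Pairing the columns}
Let $e=m_{00}+m_{10}+m_{11}$, $a=m_{02}+m_{12}$, $b=m_{20}+m_{21}$, and
\begin{align*}
t_0&=\min\{a,\ b,\ \sigma(A_0\cap B_0)-e\},\\
t_1&=\min\{t_0,\ m_{12},\ m_{21}+n_{02}-n_{01}-m_{10}\},\\
t_2&=\min\{t_0,\ m_{12},\ m_{21}\}.
\end{align*}
Then $0\le t_2\le t_1\le t_0$, and $t_2<t_1$ implies $t_2=m_{21}$. We can thus form the following disjoint pairs of columns:
\begin{itemize}
\item $t_2$ pairs of \emph{kind} $11$, with types $(12,21)$;
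\item $t_1-t_2$ pairs of kind $10$, with types $(12,20)$;
\item $t_0-t_1$ pairs of kind $00$, with first type $02$ or $12$ and second type $20$ or $21$.
\end{itemize}

\subsubsection{Reception at the relay}
To each unpaired column we assign a silent binary vector $w$ of one block. Its symbols lie in $A_0\cap B_0$ for types $00,10,11$, in $A_0$ for types $02,12$, in $B_0$ for types $20,21$, and in $E_0$ for type $22$. To each pair of kind $ik$ we assign two such vectors: $w$ with symbols in $A_0\cap B_0$, and $w'$ with symbols in $A_i+B_k$.

There are $\dim\cY_0$ vectors in total. By Rado's theorem, they can be chosen to form a basis of $\cY_0^{(n)}$ if
\begin{gather*}
e+t_0\le\sigma(A_0\cap B_0),\qquad e+a\le\sigma(A_0),\qquad e+b\le\sigma(B_0),\\
e+a+b-t_0\le\sigma(A_0)+\sigma(B_0)-\sigma(A_0\cap B_0),\\
e+a+b-t_1\le\sigma(A_0+B_0),\qquad e+a+b-t_2\le\sigma(A_1+B_0),\qquad e+a+b\le\sigma(A_1+B_1).
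\end{gather*}
The first line follows from the definition of $t_0$, from \eqref{A3}, and from its mirror image. It implies the second line for each of the three possible values of $t_0$.

The first bound on the third line follows, for the three possible values of $t_1$, from the second line, the mirror image of \eqref{A4}, and \eqref{A4}. The next bound follows from this one if $t_2=t_1$, and from \eqref{A5} otherwise. The last bound is \eqref{A6}.

\subsubsection{Feedback}
Identify each feedback bit of a block with the input $\phi$ in which only this bit is set, and also with $z_0\phi$. Such an input lies in $K_1^{(n)}$ and $K_1'^{(n)}$. It lies in $K_0'^{(n)}$ if source 1 does not hear the bit.

Give distinct bits that source 1 does not hear to the columns of type $10$ and the pairs of kind $10$. This is possible because $m_{10}+t_1-t_2\le n_{02}-n_{01}$. Give distinct bits that both sources hear to the columns of types $11$ and $21$, using $\mu_1\le n_{01}$. The two members of a pair of kind $10$ or $11$ use the same bit. Finally, give bits to the remaining columns of type $12$ so that all columns with $i=1$ have distinct bits, using $\mu_2\le n_{02}$. All other columns have $\phi=0$.

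\subsubsection{Construction}
An unpaired column is $\zeta=w+D\phi$. For a pair of kind $ik$, write $w'=\alpha+\beta$ with symbols in $A_i$ and $B_k$, respectively. Its two columns are
\begin{align*}
\zeta&=w+D\alpha+D^2\phi,&\zeta'&=w+D\beta+D^2\phi'&&\text{for kind }00,\\
\zeta&=w+D\phi+D^2\alpha,&\zeta'&=w+D\phi+D^2\beta&&\text{for kinds }10,11,
\end{align*}
where $\phi$ and $\phi'$ are the assigned bits. Lifts are formed term by term with binary vectors. We lift $w$ into $K_0$ or $K_0'$, $\alpha$ into $K_i$, $\beta$ into $K_k'$, and a feedback bit to itself. The extra vectors at source $j$ are the vectors $z_j\phi$ for the bits that it hears and that are not assigned to a column contributing to $P_j$.

Column operations do not change $G_v$. In $P_0$, replace the second member of each pair by $(\zeta+\zeta')/D$ for kind $00$, and by $(\zeta+\zeta')/D^2$ otherwise. Modulo $D$, the result is the silent basis chosen above. For $j=1,2$, each column of $P_j$ is a power of $D$ times $z_j\phi+O(D)$, and these vectors $z_j\phi$ form a silent basis of $\cY_j^{(n)}$. Hence all three $G_v$ exist and vanish modulo $D$. This proves Lemma~\ref{lem:causal}.

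\subsection{Achievable region}
We now express the dimensions in Lemma~\ref{lem:HK} through ranks of matrices whose entries are affine in the design. The causal designs form a non-empty open set in the $D$-adic topology, and no non-zero polynomial vanishes on such a set. Thus one causal design maximizes all these ranks and their mirror images. We choose $n$ so that Lemma~\ref{lem:rank} applies to each of them.

The space $y_3\cP_1$ is spanned by $(y_3K_*)^{(n)}$ and the vectors $y_3\xi$. By Lemma~\ref{lem:rank}, its dimension is $n$ times the least right-hand side of \eqref{Ra}.

Next, $y_3(\cU_1+\cU_2)=y_3(z_0^{-1}\col P_0)$. This space is spanned by $(y_3\ker z_0)^{(n)}$ and one vector for each column, so its dimension is
\[
n\min_{Q_3\supseteq y_3\ker z_0}\Big\{\dim Q_3+\sum_{y_3z_0^{-1}L_\tau\not\subseteq Q_3}m_\tau\Big\}.
\]
The expression in braces is at least $R_1+R_{2c}$, by \eqref{Rb} with $Q=z_0(y_3^{-1}Q_3)$.

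For the other two dimensions, consider
\[
\Sigma_j=V_j^{(n)}+\col P_0+\col P_j+y_3\cP_1\subseteq(E_0\oplus E_j\oplus\cY_3)^{(n)}.
\]
Its intersection with $\cY_3^{(n)}$ is $y_3(\cP_1+\cU_2)$ for $j=1$ and $y_3\cU_1$ for $j=2$. It projects onto $(E_0\oplus E_j)^{(n)}$, because the system $x_v-G_vy_v(x)=u_v$ is always solvable. The dimension we need is therefore $\dim\Sigma_j-n\dim(E_0\oplus E_j)$.

Modulo $V_j^{(n)}$, we have $(0,z_2\xi,0)\equiv(\zeta,0,y_3\xi)$ for $j=2$, and $(0,z_1\xi',0)\equiv(\zeta,0,0)$ for $j=1$. So $\Sigma_j$ is spanned by $(V_j+y_3K_*)^{(n)}$, the extra vectors at source $j$, the columns with $i=2$, and the ranges of the maps
\[
(p,q)\mapsto(p\,z_0\xi,\ 0,\ q\,y_3\xi),\qquad \xi\in K_\tau^{(n)},
\]
one for each column with $i\le1$. Apply Lemma~\ref{lem:rank}, whose minimum now runs over the $j$-cuts. For a type with $i\le 1$, the space $S_\tau(\cQ)\subseteq\F_2^2$ contains
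\[
(1,0)\iff L_\tau\subseteq Q_0,\qquad(0,1)\iff y_3K_\tau\subseteq Q_3,\qquad(1,1)\iff z_jK_\tau\subseteq Q_j.
\]
These are all the non-zero vectors of $\F_2^2$, and this is the step that needs the binary field. It follows that
\[
\codim S_\tau(\cQ)=\mathbf 1\{L_\tau\not\subseteq Q_0\}+\mathbf 1\{y_3K_\tau\not\subseteq Q_3,\ z_jK_\tau\not\subseteq Q_j\}.
\]
Also $\dim\cQ=\sigma(\cQ)+\dim(\cX_0\oplus\cX_j)$, since $V_j$ projects onto $\cX_0\oplus\cX_j$. Hence the dimension we need is
\[
n\min_{\cQ}\big\{\Phi_j(\cQ)-(n_{0j}-\mu_j)\mathbf 1\{Q_j=E_j\}\big\}.
\]
If $Q_j\ne E_j$, the required lower bound is \eqref{Rc} or \eqref{Rd}. If $Q_j=E_j$, then $\sigma(\cQ)=\dim\cY_0+n_{0j}+\dim Q_3$, and $Q_3\supseteq y_3(z_0^{-1}Q_0)$ by \eqref{two}. The expression in braces is then $\dim Q_3+\dim\cY_0-m(Q_0)$. By \eqref{Rb}, this is at least $R_1+R_{2c}$, which suffices for both values of $j$.

All conditions of Lemma~\ref{lem:HK} hold, and Thm.~\ref{thm:inner} is proved.

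\section{Net Feedback Gain}
\label{sec:gain}
Let $C_{n_f}$ be the sum-capacity of \eqref{model} with $n_f\ge1$, and let $C_0$ be that of the same network without feedback. Following \cite{CST}, we measure the benefit of feedback by $\eta=(C_{n_f}-C_0)/n_f$.

\begin{corollary}\label{cor:gain}
If $(R_1,R_2)$ is in the capacity region of \eqref{model}, then $((R_1-1)^+,(R_2-1)^+)$ is in the capacity region when each $n_{0j}$ is replaced by $(n_{0j}-1)^+$. In particular, $\eta\le2$ for every network \eqref{model}.
\end{corollary}
\begin{proof}
By Thm.~\ref{thm:inner}, it suffices to consider linear codes, to which the edge removal argument of \cite{JEH} applies. The $N$ values of the top feedback bit have the form $\mathbf F_1M_1+\mathbf F_2M_2$. Restricting $M_j$ to $\ker\mathbf F_j$ removes at most $N$ of its bits. The top feedback bit is then always zero and need not be sent. Repeating this $n_f$ times gives $\eta\le2$.
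\end{proof}
The BFN example of Sect.~\ref{sec:outer} has $\eta=2$ for $n_f=1$ \cite{CST}. Thus direct links, asymmetry, general matrices, and nonlinear codes cannot improve on the net gain of the symmetric butterfly.

\section{Networks with Three Relays}
\label{sec:three}
We now allow three strictly causal relays and no feedback. Each relay receives a binary linear function of the source inputs, and each destination receives a binary linear function of all five inputs.

\begin{theorem}\label{thm:three}
No algorithm decides, given the channel matrices of such a network, whether the pair $(\dim\cY_3,\dim\cY_4)$ lies in its capacity region.
\end{theorem}

\subsection{A matrix completion problem}
A \emph{partial matrix} $\mathbf M(g)$ has entries $0$, $1$, and unknowns $g_1,\dots,g_k$, each of which occurs once. We substitute $n\times n$ matrices over a field $F$ for the unknowns, and $0_n,I_n$ for the constants. We say that $\mathbf M$ is \emph{completable} over $F$ if $\inf_{n,g}\frac1n\rank\mathbf M(g)\le5$.

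Fix a finitely presented solvable group $\mathcal G$ with undecidable word problem \cite{Kh}. The use of this group for approximate linear representations follows K\"uhne and Yashfe \cite{KY}, and the encoding of equations by a partial matrix adapts an idea of Shitov \cite{Sh}.

\begin{lemma}\label{lem:word}
From a word $w$ in the generators of $\mathcal G$ and their inverses, one can compute a partial matrix that, over each finite field of characteristic two, is completable if and only if $w\ne1$ in $\mathcal G$.
\end{lemma}
\begin{proof}
Take non-commuting variables for the generators, for their inverses, and for $u_1,v_1,u_2,v_2$. Impose the inverse relations, the relations of $\mathcal G$, and
\begin{equation}\label{word}
u_1(w+1)v_1+u_2(w+1)v_2=1.
\end{equation}
Along a sequence of $n\times n$ substitutions, write $\approx$ if the rank of the difference, divided by $n$, tends to zero. This relation respects sums and products.

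If $w=1$ in $\mathcal G$, any approximate solution of the relations has $w\approx1$, and \eqref{word} fails. Suppose that $w\ne1$. A solvable group is amenable, so its F{\o}lner sets give permutations for which each relator moves a vanishing fraction of the points and $w$ moves almost all points. Their matrices satisfy $\rank(w+1)\ge(1/2-o(1))n$. We can then choose $u_i,v_i$ to satisfy \eqref{word} approximately. Thus the system is approximately solvable exactly when $w\ne1$.

By naming intermediate sums and products, bring every equation to the form $\alpha_1\beta_1+\alpha_2\beta_2+\alpha_3\beta_3=0$. The factors belong to a set $\Xi$ consisting of $0$, $1$, and the variables. Let $\mathbf Y$ have one row and $\mathbf X$ one column for each vector in $\Xi^5$, with each occurrence of a variable replaced by a new unknown. Set
\[
\mathbf M=\begin{bmatrix}I_5&\mathbf X\\ \mathbf Y&\mathbf Z\end{bmatrix}.
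\]
Here $\mathbf Z_{\alpha\beta}=0$ if the formal polynomial $\sum_l\alpha_l\beta_l$ over $\F_2$ is zero or is the left side of an equation. All other entries of $\mathbf Z$ are new unknowns. Since $\rank\mathbf M=5n+\rank(\mathbf Z+\mathbf{YX})$, an approximate solution makes $\mathbf M$ completable.

Conversely, suppose that $\mathbf Z\approx\mathbf{YX}$ entrywise. Fix a variable $x$ and positions $l\ne l'$, and let $x^{l,l'}$ be the value of the unknown in the column $e_l+xe_{l'}$, where the $e_l$ are unit vectors. Multiplying by this column shows that, in each row with $x$ at $l$ and $1$ at $l'$, the entry at $l$ is $\approx x^{l,l'}$. Multiplying by the row $xe_l+e_{l'}$ shows the same for the entry at $l'$ of each column with $1$ at $l$ and $x$ at $l'$.

The rows and columns consisting of one $x$ and four ones now show that all the $x^{l,l'}$ agree approximately. So $x$ has one approximate value in all rows and columns that contain a $1$. The products of $(\alpha_1,\alpha_2,\alpha_3,1,0)$ and $(\beta_1,\beta_2,\beta_3,0,1)$ show that these values solve the system approximately.
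\end{proof}

\subsection{The network}
Write the $p\times p$ matrix of Lemma~\ref{lem:word} as $\mathbf M(g)=\mathbf C+\mathbf B\diag(g)\mathbf A$. Choose $s\ge2$ so that $F=\F_{2^s}$ contains elements $\theta_1,\dots,\theta_k$ with distinct minimal polynomials of degree $s$. Let $\Theta=\diag(\theta_1,\dots,\theta_k)$. Then $\Theta$ and $I+\Theta$ are invertible. By the Chinese remainder theorem, $\F_2[\Theta]$ consists of all diagonal matrices over $F$. In the rest of this section, dimensions, rates, and entropies are measured in units of $s$ bits.

Let $W=\{(\mathbf Av,\mathbf Cv):v\in F^p\}$ and $\Omega=(F^k\oplus F^p)/W$. Define $\Lambda:F^k\oplus F^k\to\Omega$ by $\Lambda(y,y')=(y,\mathbf By')/W$, and put $\rho=k+5-\dim W$. For $n\times n$ matrices $g_i$, let $\gamma(y)=(y,\diag(g)y)$ for $y\in F^{kn}$. The vectors $(y,\mathbf B\diag(g)y)$ and $W\otimes F^n$ together span $kn+\rank\mathbf M(g)$ dimensions, so
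\begin{equation}\label{Lam}
\rank(\Lambda\gamma)=\rho n+\rank\mathbf M(g)-5n.
\end{equation}
If $\rho<0$, then $\mathbf M$ is not completable, so we assume that $\rho\ge0$.

Source 1 sends $(X_1,U_1,U_0)\in F^k\oplus F^k\oplus F^\rho$, and source 2 sends $(X_2,U_2,U_3)\in F^k\oplus F^k\oplus\Omega$. The relays $a,b,c$ send $X_a,X_b\in F^k\oplus F^k$ and $X_c\in\Omega$. With $\Theta$ acting on both halves of $X_a$, the outputs are
\begin{gather*}
Y_a=X_1+X_2,\qquad Y_b=\Theta X_1+X_2,\qquad Y_c=U_0,\\
Y_3=X_a+X_b+(0,U_1),\qquad Y_4=\big(\Theta X_a+X_b+(0,U_2),\ \Lambda X_a+X_c+U_3\big).
\end{gather*}
This is a binary linear network. We show that $(2k,2k+\dim\Omega)$ is in its capacity region if and only if $\mathbf M$ is completable over $F$. Together with Lemma~\ref{lem:word}, this proves Thm.~\ref{thm:three}.

\subsection{Achievability}
Take $g$ with $\rank\mathbf M(g)\le(5+\epsilon)n$, and use blocks of length $n$. By \eqref{Lam}, source 1 can restrict $X_1$ to a subspace of codimension at most $\epsilon n$ on which $\Lambda\gamma$ has rank at most $\rho n$. It describes $\Lambda\gamma X_1$ to relay $c$ through $U_0$. In the next block, the relays send $\gamma Y_a$, $\gamma Y_b$, and $\Lambda\gamma X_1$. As $\gamma$ commutes with $\Theta$, the destinations receive
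\[
\gamma(I+\Theta)X_1+(0,U_1)\qquad\text{and}\qquad\big(\gamma(I+\Theta)X_2+(0,U_2),\ \Lambda\gamma X_2+U_3\big).
\]
Node 3 recovers $X_1,U_1$, and node 4 recovers $X_2,U_2,U_3$. Over many blocks, this achieves $(2k-\epsilon,2k+\dim\Omega)$.

\subsection{Converse}
For random vectors in a binary space, let $d[X;Y]=H(X'+Y')-\frac12H(X)-\frac12H(Y)$, where $X',Y'$ are independent and have the laws of $X,Y$. We use two results from Gowers, Green, Manners, and Tao \cite{GGMT}.
\begin{itemize}
\item The entropic Balog--Szemer\'edi--Gowers lemma: for $P=X+Y$, the mean of $d[(X|P=z);(Y|P=z)]$ is at most $3I(X;Y)+2H(P)-H(X)-H(Y)$.
\item The entropic polynomial Freiman--Ruzsa theorem: there is a subspace $\cH$ whose uniform variable $U_\cH$ satisfies $d[X;U_\cH]\le11\,d[X;Y]$.
\end{itemize}
Note that $d[X;U_\cH]=H(X/\cH)+\frac12(\dim\cH-H(X))$ and $H(X)\le H(X/\cH)+\dim\cH$. Hence both $H(X/\cH)$ and $\dim\cH-H(X)$ are at most $2d[X;U_\cH]$.

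\subsubsection{Entropies of the relay signals}
Take codes whose rates tend to the stated pair and whose error probabilities vanish. Signals now denote whole length-$N$ sequences, and $\doteq$ means equality up to $o(N)$. Let $P=X_a+X_b$ and $P'=\Theta X_a+X_b$, and let $\pi$ be the projection onto the first half of $F^k\oplus F^k$.

By Fano's inequality, $(Y_3,Y_4)$ has maximal entropy up to $o(N)$, and $H(Y_3|M_1)\doteq H(Y_4|M_2)\doteq0$. Hence $H(\pi X_a,\pi X_b)=H(\pi P,\pi P')\doteq2kN$. Each of the relays $a,b$ receives only $kN$ symbols, so
\[
H(X_a)\doteq H(\pi X_a)\doteq H(X_b)\doteq kN,\qquad I(X_a;X_b)\doteq0.
\]
There is no feedback, so $H(P|M_1)\doteq H(P'|M_2)\doteq0$ and $I(P;P')\doteq0$. Thus $H(P)+H(P')\doteq2kN$, which forces $H(P)\doteq H(P')\doteq kN$. Moreover, $H(X_a|M_2)\doteq H(X_a,P'|M_2)\ge H(P|M_2)\doteq kN$, so $I(X_a;M_2)\doteq0$. Therefore
\[
H(\Lambda X_a)\doteq H(\Lambda X_a|M_2)\le H(X_c)+H(Y_4|M_2)\le\rho N+o(N).
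\]

\subsubsection{Linearization}
The two cited results give a binary subspace $\cH(P)$ of the sequence space with $H(X_a/\cH(P)\,|P)\doteq0$ and $\E\dim\cH(P)\le kN+o(N)$. Let $\tilde P$ be a copy of $P$ over $X_a$, put $\cH=\cH(\tilde P)$, and write $H'$ for entropy given $\tilde P$. Then $H'(X_a/\cH)\doteq0$. Since $I(\tilde P;X_a,X_b)=I(P;X_a)\doteq0$, the estimates above for functions of $(X_a,X_b)$ also hold for $H'$. Now
\[
kN\doteq H'(P)\ge H'(P/\cH)+H'(X_a|X_b,X_a/\cH)\doteq H'(P/\cH)+kN.
\]
So $H'(P/\cH)\doteq0$, and hence $H'(X_b/\cH)\doteq0$. In the same way, $H'(P')\ge H'(P'/\cH)+H'(X_b|X_a,X_b/\cH)$ gives $H'(P'/\cH)\doteq0$, and hence $H'((\Theta X_a)/\cH)\doteq0$.

It follows that $H'(X_a/(\cH\cap\Theta^{-1}\cH))\doteq0$, so $\E\dim(\cH\cap\Theta^{-1}\cH)\ge kN-o(N)$. Thus $\delta=\dim(\cH+\Theta\cH)-\dim\cH$ has mean $o(N)$. The space $\cH^+=\sum_{l=0}^{ks-1}\Theta^l\cH$ is $\Theta$-invariant and has dimension at most $\dim\cH+ks\delta$. Being invariant under all diagonal matrices, it is a direct sum of $F$-subspaces $\cH_i\subseteq F^N\oplus F^N$, $i=1,\dots,k$.

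\subsubsection{Extracting a completion}
Choose an $N\times N$ matrix $g_i$ over $F$ whose graph over $\pi\cH_i$ lies in $\cH_i$. Then
\[
\rank(\Lambda\gamma)\le\dim\Lambda\cH^++kN-\dim\pi\cH^+.
\]
Since $H'(X_a/\cH^+)\doteq0$, we have
\begin{align*}
\E\dim\pi\cH^+&\ge H'(\pi X_a)-o(N)\ge kN-o(N),\\
\E\dim(\cH^+\cap\ker\Lambda)&\ge H'(X_a)-H'(\Lambda X_a)-o(N)\ge(k-\rho)N-o(N).
\end{align*}
As $\E\dim\cH^+\le kN+o(N)$, we get $\E\rank(\Lambda\gamma)\le\rho N+o(N)$. By \eqref{Lam}, some value of $\tilde P$ gives $\rank\mathbf M(g)\le5N+o(N)$. So $\mathbf M$ is completable, and Thm.~\ref{thm:three} is proved.

\section{Summary}
\label{sec:sum}
We have characterized the capacity region of the binary linear deterministic IRC with out-of-band relay-source feedback, for arbitrary forward matrices and feedback gains. Linear codes are optimal, and a feedback bit is worth at most one bit to each user. With three relays, exact membership in the capacity region is undecidable. This does not rule out numerical approximation of the region. Networks with two relays, in-band feedback, transmitting destinations, and Gaussian noise are not covered by our results.

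\appendix[Proof of Thm.~\ref{thm:outer}]
Fix a sequence of codes with vanishing error probability. Capital letters denote length-$N$ sequences, with $X=(X_0,X_1,X_2)$ and $Z_v=z_vX$. Note that $Z_0$ determines $Y_1$ and $Y_2$, and that $Z_j$ and $Y_j$ determine each other given $M_j$. Put
\[
S=(M_2,Y_4),\qquad T=(M_1,Y_3),\qquad h(Q)=H(Z_0\,|\,Z_0/Q).
\]
Define $NR_{1p}=H(M_1|S)$ and $NR_{1c}=I(M_1;S)=H(Y_4|M_2)$, and their mirror images. We omit the $o(N)$ terms from Fano's inequality. They disappear on passing to a subsequence along which the weights and split rates converge.

\subsection{The weights}
\begin{lemma}\label{lem:w}
There are weights that satisfy \eqref{A}, the following properties, and the mirror images of both.
\begin{enumerate}
\item[(i)] $h(Q)\ge N\sum_{\tau\ne22,\,L_\tau\subseteq Q}m_\tau$ for every subspace $Q\subseteq E_0$.
\item[(ii)] $H(X/P\,|\,S)\le N\sum_{K_\tau\not\subseteq P}m_\tau$ for every subspace $K_*\subseteq P\subseteq V$.
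\item[(iii)] $H(Z_0|S)=Nd$, $H(Y_2|S)=N\mu_2$, and $H(Y_2|S,X/K_{1k})\ge N\sum_{l\le k}m_{1l}$.
\item[(iv)] If $m_{11}>0$, then $h(A_1+B_1)=N\sum_{\tau\ne22}m_\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tilde T$ be a copy of $T$ over $Z_0$. The law of $(S,Z_0,\tilde T)$ treats the two users symmetrically, so the same weights will serve for the mirror images. Define
\begin{align*}
(S_2,S_1,S_0,S_{-1})&=(\emptyset,\ S,\ (S,Y_2),\ (S,Z_0)),\\
(T_2,T_1,T_0,T_{-1})&=(\emptyset,\ \tilde T,\ (\tilde T,Y_1),\ (\tilde T,Z_0)).
\end{align*}
Then $S_i$ determines $Z_0/A_i$, and $T_k$ determines $Z_0/B_k$. For $i=0,1$, the variable $S_i$ also determines $X/K_i$. Hence $(S_i,T_k)$ determines $Z_0/L_{ik}$ and, if $i\le1$, $X/K_{ik}$. Finally, $(S,Z_0)$ determines $X/K_*$.

For a function $U$ of $(S,Z_0)$, let $f(i,k)=H(Z_0|U,S_i,T_k)$, which vanishes if $i$ or $k$ is $-1$. Conditional independence given $Z_0$ yields
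\[
Nm^U_{ik}:=f(i,k)-f(i-1,k)-f(i,k-1)+f(i-1,k-1)=I(S_{i-1};T_{k-1}|U,S_i,T_k)\ge0.
\]
Let $\tilde m$ be these numbers for constant $U$. Then $m^U_{ik}=\tilde m_{ik}$ whenever $(S_i,T_k)$ determines $U$. Summing over all types with $U=Z_0/Q$ gives (i) for $\tilde m$. Summing over $i\le1$ with $U=X/P$ gives (ii), because $H(U|S)=H(Z_0|S)-H(Z_0|U,S)$. Property (iii) follows by telescoping, since
\begin{equation}\label{tele}
N\sum_{l\le k}\tilde m_{1l}=H(Y_2|S,T_k).
\end{equation}

To obtain (iv), let $\delta=\min\{\tilde m_{11},\ h(A_1+B_1)/N-\sum_{\tau\ne22}\tilde m_\tau\}\ge0$. Subtract $\delta$ from $\tilde m_{11}$ and add it to each of $\tilde m_{12}$ and $\tilde m_{21}$. Call the result $m$, with $m_{22}$ chosen to make the total $\dim\cY_0$. Now (iv) holds, and (ii) and (iii) are preserved. The sum in (i) increases only if $Q\supseteq A_1+B_1$, in which case (i) holds by the choice of $\delta$.

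It remains to prove \eqref{A}. Let $Z'$ be a random sequence in $E_0$ that obeys the relay's encoder. Its past $Z'^{t-1}$ fixes the input part of $Z'_t$. If $(U,Z'^{t-1})$ also fixes $Z'_t/Q$ for each $t$, then $Z'_t$ is confined to a coset of the silent part of $Q$, and
\begin{equation}\label{chain}
H(Z'|U)\le N\sigma(Q).
\end{equation}
In particular, $h(Q)\le N\sigma(Q)$. With (i), this gives \eqref{A5} and \eqref{A6}, and hence $m_{22}\ge0$.

The past of $Z_0$ fixes $Y_1^t$ and $Y_2^t$. Moreover, $(S,Y_2^t)$ fixes $Z_{0,t}/A_0$, and $(\tilde T,Y_1^t)$ fixes $Z_{0,t}/B_0$. So \eqref{chain} with $U=(S,\tilde T)$ and $U=S$ gives \eqref{A2} and \eqref{A3}. The bounds \eqref{A1} follow from $N\mu_2\le H(Y_2)$ and $Nm_{10}\le H(Y_2|Y_1)$, by \eqref{tele}.

For \eqref{A4}, let $U_0=Z_0/B_0$ and $U=(U_0,Y_2)$, and let $Z'$ be a copy of $Z_0$ over $U$. It carries the same feedback $Y_2$ and agrees with $Z_0$ modulo $B_0$. Thus \eqref{chain} gives
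\[
N\sigma(A_0+B_0)\ge H(Z'|S)=H(U|S)+H(Z_0|U)=Nd+I(Z_0;S|U_0)-I(Y_2;S|U_0).
\]
Here $I(Z_0;S|U_0)=N\sum_km^{U_0}_{2k}\ge Nm_{20}$. Since $T_0$ determines $U_0$, which determines $Y_1$, we also have
\[
I(Y_2;S|U_0)\le H(Y_2|Y_1)-H(Y_2|S,T_0)\le N\big((n_{02}-n_{01})^+-m_{10}\big).
\]
This proves \eqref{A4}.
\end{proof}

\subsection{A bound for every cut}
For a $j$-cut $\cQ$, write $\bar Z_0=Z_0/Q_0$, $\bar Z_j=Z_j/Q_j$, and $\bar Y=Y_3/Q_3$. By \eqref{two}, any two of these determine the third. Let $\bar\cQ$ be the projection of $\cQ$ to $E_0\oplus E_j$, so that $\sigma(\bar\cQ)=\sigma(\cQ)-\dim Q_3$.

\begin{lemma}\label{lem:cut}
For every subspace $Q\subseteq\bar\cQ\cap E_0$, and in particular for $Q=Q_0$,
\[
H(Y_j|M_j)+H(Z_0/Q\,|\,\bar Z_j)\le N\big(\sigma(\cQ)-\dim Q_3-m(Q)\big).
\]
\end{lemma}
\begin{proof}
If $Q\ne E_0$, let $Z_0'$ be a copy of $Z_0$ over $Z_0/Q$. If $Q=E_0$, obtain $Z_0'$ by running the relay's encoder on an independent uniform received sequence. In both cases $H(Z_0'\,|\,Z_0/Q)\ge Nm(Q)$. Let $(M_j',Z_j')$ be a copy of $(M_j,Z_j)$ over $\bar Z_j$.

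Every symbol of $(Z_0',Z_j')$ lies in $\bar\cQ$, and its input parts are fixed by $M_j'$ and the past. Therefore
\[
N\sigma(\bar\cQ)\ge H(Z_0',Z_j'|M_j')=H(Y_j|M_j)+H(Z_0/Q\,|\,\bar Z_j)+H(Z_0'\,|\,Z_0/Q).\qedhere
\]
\end{proof}

Set $\Delta_j=H(Y_j|\bar Z_j,M_j)+H(\bar Z_j|\bar Y,M_j)$. Then $H(\bar Y|M_j)+\Delta_j\le H(Y_j|M_j)+H(\bar Z_0|\bar Z_j)$, and so
\begin{gather}
H(\bar Y|M_j)+N\dim Q_3\le N\big(\sigma(\cQ)-m(Q_0)\big)-\Delta_j,\label{del1}\\
\Delta_j\ge\max\{H(Y_j|\bar Z_j,M_j),\ H(Y_j|\bar Y,M_j)\}.\label{del2}
\end{gather}

\subsection{The bounds \eqref{Ra}, \eqref{Rb}, and \eqref{Rc}}
We have $NR_{1p}\le H(Y_3|S)\le N\dim Q+H(Y_3/Q\,|\,S)$. Property (ii) with $P=y_3^{-1}Q$ gives \eqref{Ra}.

Next, $N(R_1+R_{2c})\le H(Y_3)\le N\dim y_3(z_0^{-1}Q)+H(Z_0/Q)$. The last term is zero if $Q=E_0$. Otherwise it equals $H(Z_0)-h(Q)\le N(\dim\cY_0-m(Q))$. This gives \eqref{Rb}.

For a 2-cut, $NR_1\le H(Y_3|M_2)$ is at most the left side of \eqref{del1}. Types with $i=0$ have $z_2K_\tau=0$ and do not enter the last sum in $\Phi_2$. Let $k$ be the largest index with $y_3K_{1k}\subseteq Q_3$ or $z_2K_{1k}\subseteq Q_2$. Then
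\[
\Phi_2(\cQ)=\sigma(\cQ)-m(Q_0)-\sum_{l\le k}m_{1l},
\]
where the sum is empty if there is no such $k$. If $k$ exists, then $X/K_{1k}$ determines $\bar Y$ or $\bar Z_2$. So $\Delta_2\ge N\sum_{l\le k}m_{1l}$ by \eqref{del2} and (iii). This gives \eqref{Rc}.

\subsection{The bound \eqref{Rd}}
Let $R=R_{1p}+R_{2c}$ and fix a 1-cut. For every function $J$ of $X$,
\begin{align}
NR&=H(M_1|S)+H(Y_3|M_1)\nonumber\\
&\le H(J|S)+H(M_1|J)+I(J;Y_3|M_1)+H(Y_3|M_1,J)\nonumber\\
&\le H(J|S)+I(J;Y_3|M_1)+H(Y_3|J).\label{genie}
\end{align}
First take $J=\bar Y$. The mirror image of (iii) gives $\Delta_1\ge H(Y_1|T)=N\mu_1$. With (ii) and \eqref{del1}, we obtain
\begin{equation}\label{d1}
R\le\sigma(\cQ)-m(Q_0)-\mu_1+\sum_{y_3K_\tau\not\subseteq Q_3}m_\tau.
\end{equation}
Next take $J=\bar Z_1$. We have $I(J;Y_3|M_1)\le I(Y_1;Y_3|M_1)=H(Y_1|M_1)-N\mu_1$ and $H(Y_3|J)\le H(\bar Z_0|\bar Z_1)+N\dim Q_3$. Also $z_1K_*\subseteq Q_1$ by \eqref{two}. With (ii) and Lemma~\ref{lem:cut}, we obtain
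\begin{equation}\label{d2}
R\le\sigma(\cQ)-m(Q_0)-\mu_1+\sum_{z_1K_\tau\not\subseteq Q_1}m_\tau.
\end{equation}

Consider the two inclusions $y_3K_\tau\subseteq Q_3$ and $z_1K_\tau\subseteq Q_1$. One of \eqref{d1} and \eqref{d2} equals \eqref{Rd}, unless some type of positive weight satisfies only the first inclusion and another satisfies only the second. Suppose that this happens.

By \eqref{two}, neither of these two types has $L_\tau\subseteq Q_0$. Every 1-cut has $B_0\subseteq Q_0$, so both have $k\ge1$. They are also incomparable in the coordinatewise order, since the spaces $K_\tau$ increase with $\tau$. Hence they are $02$ and $11$, and $m_{11}>0$. The last sum in $\Phi_1$ is then $m_{12}$, and $m(Q_0)\le m_*:=m_{00}+m_{01}+m_{10}+m_{20}$. It suffices to show that
\begin{equation}\label{target}
R\le\sigma(\cQ)-m_*-\mu_1+m_{12}.
\end{equation}

\subsubsection{Case $y_3K_{02}\subseteq Q_3$ and $z_1K_{11}\subseteq Q_1$}
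Consider the smaller cut $\cQ'=V_1+Q_3$. Its silent vectors have zero component in $\cY_1$. On the other hand, $K_{11}$ contains every input that consists of feedback alone, so $\cY_1\subseteq\cQ$. Thus
\[
\sigma(\cQ)-\sigma(\cQ')\ge n_{01}\ge\mu_1\ge m_{01}+m_{11}.
\]
The space $Q_3$ contains $y_3K_\tau$ for all $\tau\ne11,12$, where the case $\tau=10$ follows from \eqref{two}. Also $m(B_0)\ge m_*-m_{01}$. Applying \eqref{d1} to $\cQ'$ gives
\[
R\le\sigma(\cQ')-m_*+m_{01}-\mu_1+m_{11}+m_{12},
\]
which implies \eqref{target}.

\subsubsection{Case $y_3K_{11}\subseteq Q_3$ and $z_1K_{02}\subseteq Q_1$}
Recall that $K_{02}=K_0$. Put
\[
P'=z_0^{-1}B_1\cap y_3^{-1}Q_3\supseteq K_{11},\qquad P=K_0+P',\qquad J=X/P.
\]
We bound the three terms of \eqref{genie}. First, $K_1\cap z_0^{-1}(A_0+B_1)=K_0+K_{11}\subseteq P$. So $S$ and $Z_0/(A_0+B_1)$ determine $J$, while $S$ determines $Z_0/(A_1+B_1)$. Hence
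\[
H(J|S)\le h(A_1+B_1)-h(A_0+B_1).
\]
Second, $J$ determines $Z_0/(A_0+B_1)$. Since $P\cap z_0^{-1}B_1=P'$, the pair $(J,Z_0/B_1)$ determines $\bar Y$. Hence
\[
H(Y_3|J)\le h(A_0+B_1)-h(B_1)+N\dim Q_3.
\]
Third, suppose that $z_1x\in Q_1$ and $z_0x\in A_0+B_0$. After subtracting an element of $K_0$, we have $z_1x\in Q_1$ and $z_0x\in B_0\subseteq Q_0$, so $x\in P'$ by \eqref{two}. Thus $\bar Z_1$ and $Z_0/(A_0+B_0)$ determine $J$. Moreover, $A_0+B_0\subseteq\bar\cQ$ because $z_1K_0\subseteq Q_1$, and $m(A_0+B_0)\ge m_*+m_{02}$. By Lemma~\ref{lem:cut},
\begin{align*}
I(J;Y_3|M_1)&\le H(Y_1|M_1)-N\mu_1+H\big(Z_0/(A_0+B_0)\,\big|\,\bar Z_1\big)\\
&\le N\big(\sigma(\cQ)-\dim Q_3-\mu_1-m_*-m_{02}\big).
\end{align*}
Finally, $m_{11}>0$, so (iv) and (i) give $h(A_1+B_1)-h(B_1)\le N(m_{02}+m_{12})$. Adding the three bounds yields \eqref{target}. This completes the proof of Thm.~\ref{thm:outer}.

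\end{document}
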